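# The price of continuity in column generation: exact worst-case iteration counts

Claude

*Autonomous unpublished manuscript*

**Abstract** A column generation method that generates only vertices of a polytope needs at most as many columns as there are vertices. We ask what replaces this bound when the column depends continuously on the prices, as it does under strictly convex pricing. If the prices are restricted only by the requirement that no earlier column be improving, the answer is the number of faces: every continuous rule can be made to generate that many columns, and some continuous rule never generates more. For convex programs with $m$ constraints and unique master solutions, all fixed continuous rules that aggregate the violated constraints into one surrogate constraint have the same worst case, exactly $2^{m-1}$ surrogates. With $r$ continuous surrogates per iteration and an arbitrary choice among master solutions, a polynomial bound is attainable if and only if $r=\Omega(m/\log m)$. We also show that the sequential linear programming method of Larsson, Migdalas and Patriksson is finite, even without convexity, provided that its master problems are solved to KKT points. Simplicial decomposition on a polytope with fixed-radius trust-region columns is finite as well. Throughout, master problems are solved exactly and no column is dropped.

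**Keywords** Column generation · Simplicial decomposition · Surrogate constraints · Finite convergence · Worst-case complexity

**Mathematics Subject Classification** Primary 90C25 · Secondary 90C60 · 65K05

## 1 Introduction

We first pose the question, then place it among earlier results and summarize the answers.

### 1.1 Statement of the problem

Consider the program

$$\min_{x\in X}\{\,f(x)\mid g(x)\le 0\,\},\qquad [NLP]$$

where $X\subset\mathbb R^n$ and $g$ has $m$ components. Classical constraint generation solves a relaxation, adds one violated constraint, and repeats. It stops after at most $m$ additions.

From their generic column generation principle, Larsson, Migdalas and Patriksson (2015, Sect. 6.2.1) derive a sequential linear programming (SLP) method that proceeds differently. At an infeasible iterate $\bar x$ it adds the *surrogate constraint* $d^{\mathrm T}g(x)\le0$, where, up to a positive factor,

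$$d=\frac{v_+}{\|v_+\|_1},\qquad v=g(\bar x),\tag{1}$$

and $v_+$ is the positive part of $v$. The vector $d$ is a column in the space of multipliers. The classical rule picks a vertex of the unit simplex $\Delta\subset\mathbb R^m$, and its choice jumps as $v$ varies. Rule (1) varies continuously and can pick any point of $\Delta$. The same change occurs in the primal space when the linear subproblem of simplicial decomposition is replaced by a strictly convex one.

Once the columns range over a continuum, counting vertices gives no bound, and Larsson et al. (2015) establish asymptotic convergence only. We ask:

> How many columns can a continuous rule generate, and how small can this number be made by a good choice of the rule?

### 1.2 Background and motivation

Simplicial decomposition with vertex columns is finite on polytopes (von Hohenbalken 1977). For other kinds of columns, Ventura and Hearn (1993) and García et al. (2003) obtain finite convergence under additional conditions. Larsson et al. (2015, Sect. 7) list sufficient conditions for finite convergence as a topic for further research.

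Surrogate constraints go back to Glover (1968). Weights proportional to the violations appear in the methods of Yang and Murty (1992) and in the constraint aggregation principle of Ermoliev et al. (1997). Several simultaneous surrogates are used by Müller et al. (2019) and Kothari et al. (2026). For aggregated Benders cuts, Birge and Louveaux (1988) and Biel and Johansson (2019) give worst-case upper bounds. These count a finite supply of possible cuts, which rule (1) does not have. We know of no earlier bound on the number of surrogates that (1) needs for exact termination.

Exponential lower bounds usually concern particular rules; see Disser and Mosis (2026) for Wolfe's method, and Nesterov (2004, Sect. 3.3.2) for Kelley's. Like the latter example, our Theorems 1(a) and 3(a) exploit the choice among several master solutions. Bach et al. (2025) obtain a bound for all pivot rules of the active-set method in convex maximization. Our bounds also cover a whole class of rules, but they hold on the simplex, where every vertex rule is fast. Their cause is topological. The general idea that the absence of a continuous selection has an algorithmic cost is found in Smale (1987).

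### 1.3 Preview

Section 2 defines the model. Section 3 shows that, in this model, the best worst case of a continuous rule is the number of faces of the polytope of columns. Section 4 treats convex programs with unique master solutions. For surrogate generation on $NLP$, the worst-case numbers of added constraints are as follows.

| Rule | All programs, any master solutions | Convex programs, unique master solutions |
|---|---|---|
| Add one violated constraint | at most $m$ | at most $m$ |
| Any fixed continuous weighting of the violated constraints, such as (1) | exactly $2^m-1$ | exactly $2^{m-1}$ |

Section 5 allows several surrogates per iteration and asks only for fixed accuracy. Section 6 applies the results to the SLP method and to nonlinear simplicial decomposition.

## 2 Requirements on the column generation rule

Let $P\subset\mathbb R^m$ be a polytope of Euclidean diameter $D>0$. We assume that it lies in a hyperplane that misses the origin, so that every affine function on $P$ has the form $y\mapsto v^{\mathrm T}y$. The *carrier* of a point of $P$ is the smallest face containing it.

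Given a *price vector* $v$, a column $y\in P$ is *improving* if $v^{\mathrm T}y>0$. Let $V$ be the open set of price vectors that have an improving column. A *rule* is a mapping $W:V\to2^P$.

**Assumption 1** (*improving columns*). For every $v\in V$, the set $W(v)$ is non-empty and consists of improving columns.

A *run* of length $N$ consists of pairs $v^k\in V$, $d^k\in W(v^k)$, $k=1,\dots,N$, such that

$$(v^k)^{\mathrm T}d^j\le0,\qquad j<k.\tag{2}$$

Condition (2) says that no stored column is improving after the master problem has been solved. Unless a rule is called *fixed*, it may change between iterations and depend arbitrarily on the earlier part of the run. The assumptions then apply to each rule used.

**Assumption 2** (*continuity*). The mapping $W$ is closed on $V$ and has convex values.

For a single-valued rule this is ordinary continuity. Closedness corresponds to Assumption 4 of Larsson et al. (2015), and the values are convex whenever the column generation problem is a convex program. We use Assumption 2 through the theorem of Kakutani (1941): a closed mapping from a non-empty compact convex subset of a Euclidean space to its non-empty convex subsets has a fixed point.

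**Assumption 3** (*improving faces*). For every $v\in V$ and $d\in W(v)$, all points of the carrier of $d$ are improving.

For $P=\Delta$, this means that $d_i>0$ only if $v_i>0$.

*Example 1* (surrogate generation). Let $P=\Delta$. In iteration $k$, find a solution $x^k$ of the master problem

$$\min_{x\in X}\{\,f(x)\mid (d^j)^{\mathrm T}g(x)\le0,\ j<k\,\},\tag{3}$$

and put $v^k=g(x^k)$. If $v^k\le0$, then $x^k$ solves $NLP$. Otherwise choose $d^k\in W(v^k)$. This produces a run. Rule (1) satisfies Assumptions 1–3, as do weights proportional to any positive power of the violations.

*Example 2* (simplicial decomposition). Let $F:P\to\mathbb R^m$, and let $x$ solve the variational inequality

$$x\in\widehat X,\qquad F(x)^{\mathrm T}(z-x)\ge0\quad\forall z\in\widehat X,\tag{4}$$

where $\widehat X\subseteq P$ contains the stored columns. The choice $F=\nabla f$ covers convex minimization. Prices defined by $v^{\mathrm T}y=F(x)^{\mathrm T}(x-y)$, $y\in P$, satisfy (2).

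## 3 The worst case of a continuous rule

### 3.1 Faces replace vertices

A rule that returns only vertices never returns the same vertex twice in a run. For continuous rules, the relevant count is the number $\nu(P)$ of non-empty faces of $P$, including $P$ itself. In particular, $\nu(\Delta)=2^m-1$.

**Theorem 1** (the price of continuity).

(a) *Every rule satisfying Assumptions 1 and 2 has a run of length $\nu(P)$.*

(b) *No rule satisfying Assumptions 1 and 3 has a longer run.*

(c) *There is a fixed single-valued rule satisfying Assumptions 1–3.*

*Proof* (a) List the faces as $G_1,\dots,G_{\nu(P)}$ in order of non-increasing dimension, and choose $b^k$ in the relative interior of $G_k$. If $j<k$, then $b^j\notin G_k$, since otherwise $G_j$ would be a proper face of $G_k$. Choose $\delta>0$ smaller than all the distances from $b^j$ to $G_k$, $j<k$. We construct a run with $\|d^k-b^k\|<\delta$ for all $k$.

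Suppose that the first $k-1$ pairs have been found. None of their columns lies in $G_k$. Let $h$ be an affine function that is non-negative on $P$ and vanishes there exactly on $G_k$. Choose $C\ge0$ with $Ch(d^j)\ge\delta^2+D^2$ for all $j<k$. For $z\in P$, let $v(z)$ depend affinely on $z$ and satisfy

$$v(z)^{\mathrm T}y=\delta^2+(b^k-z)^{\mathrm T}(y-b^k)-Ch(y),\qquad y\in P.$$

Then $v(z)^{\mathrm T}b^k=\delta^2$, so $v(z)\in V$. By the choice of $C$, also $v(z)^{\mathrm T}d^j\le0$ for $j<k$.

Kakutani's theorem gives a point $z\in W(v(z))$. By Assumption 1,

$$0<v(z)^{\mathrm T}z\le\delta^2-\|z-b^k\|^2.$$

We may therefore take $v^k=v(z)$ and $d^k=z$.

(b) If $d^j$ and $d^k$, $j<k$, had the same carrier, then $d^j$ would be improving for $v^k$, contrary to (2).

(c) Fix $\bar y\in P$, put $\Gamma=\max_{y\in P}v^{\mathrm T}y>0$, and define

$$W(v)=\arg\max_{y\in P}\Big\{v^{\mathrm T}y-\frac{\Gamma}{4D^2}\|y-\bar y\|^2\Big\}.\tag{5}$$

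The maximizer $d$ is unique, and hence continuous in $v$. Comparison with a maximizer of $v^{\mathrm T}y$ gives $v^{\mathrm T}d\ge3\Gamma/4$. The point $d$ lies in the relative interior of its carrier, so the objective is stationary along that face. For every $z$ in the carrier, therefore,

$$v^{\mathrm T}(z-d)=\frac{\Gamma}{2D^2}(d-\bar y)^{\mathrm T}(z-d)\ge-\frac\Gamma2 .$$

Thus $v^{\mathrm T}z\ge\Gamma/4>0$. □

### 3.2 Remarks

*Remark 1* (realization). Every run on $\Delta$ occurs in Example 1. Take $f=0$ and $g(x)=x$, and let $X$ be a box containing $0$ and all the $v^k$. By (2), $x^k=v^k$ solves (3). This linear program has many master solutions, and the run selects unfavourable ones. Section 4 removes that freedom.

*Remark 2* (linear pricing). The mapping $v\mapsto\arg\max_{y\in P}v^{\mathrm T}y$ itself satisfies Assumptions 1–3. Hence the classical bound is due to the discontinuous selection of a vertex from the optimal face, and not to linearity alone.

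## 4 Convex programs with unique master solutions

In this section $P=\Delta$ and $m\ge2$.

**Theorem 2** (exact count for convex programs). *Consider Example 1 with a rule satisfying Assumptions 1 and 3.*

(a) *If $X$, $f$ and the components of $g$ are convex, and every master problem has a unique solution, then at most $2^{m-1}$ surrogates are generated.*

(b) *If the rule is fixed and also satisfies Assumption 2, then there is a strongly convex $C^\infty$ function $f$ for which, with $X=[-1,1]^m$ and $g(x)=x$, the method can generate $2^{m-1}$ surrogates. If the rule is single-valued, it must do so.*

### 4.1 The upper bound

Convexity will supply one column that is improving in every iteration. This halves the bound.

**Lemma 1** (a common improving column). *Let $m\ge1$. For $k=1,\dots,N$, let $v^k\in\mathbb R^m$ and $d^k\in\mathbb R^m_+\setminus\{0\}$ satisfy (2), with $d^k_i>0$ only if $v^k_i>0$. If some $u\ge0$ satisfies $(v^k)^{\mathrm T}u>0$ for all $k$, then $N\le2^{m-1}$.*

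*Proof* We use induction on $m$. For $m=1$, all $v^k$ and $d^k$ are positive, so $N\le1$.

Let $m\ge2$ and $N\ge2$. Replacing $v^1$ by the vector of ones preserves the hypotheses. Let $\lambda=\min\{u_i/d^1_i\mid d_i^1>0\}$ be attained at $i=t$, and put $u'=u-\lambda d^1$. Then $u'\ge0$ and $u'_t=0$. By (2),

$$(v^k)^{\mathrm T}u'\ge(v^k)^{\mathrm T}u>0,\qquad k\ge2.$$

Hence $u'\ne0$, and so $(v^1)^{\mathrm T}u'>0$ as well.

Split the indices into $A=\{k\mid v^k_t>0\}$ and $B=\{k\mid v^k_t\le0\}$, and delete coordinate $t$ from all vectors. The products with $u'$ are unchanged. For $j\in B$ we have $d^j_t=0$, so the subsequence $B$ satisfies the hypotheses in dimension $m-1$.

For $j<k$ in $A$, the deletion subtracts $v^k_td^j_t\ge0$ from $(v^k)^{\mathrm T}d^j$, so (2) persists. It remains to consider a column $d^j$ that becomes zero. It was then a positive multiple of the unit vector $e_t$, and (2) makes $j$ the last index of $A$. Since $(v^j)^{\mathrm T}u'>0$, there is an $i\ne t$ with $v^j_i>0$. Replace $d^j$ by $e_i$; this affects no inequality (2) within $A$.

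Both subsequences thus have length at most $2^{m-2}$. □

*Proof of Theorem 2(a)* Suppose that $x^1,\dots,x^N$ all generate surrogates. We claim that no convex combination $\sum_k\lambda_kv^k$ is non-positive. Otherwise $\bar x=\sum_k\lambda_kx^k$ would be feasible in $NLP$, and hence in the $N$th master problem. Since the master values are non-decreasing, $f(\bar x)\le f(x^N)$. Uniqueness would give $x^N=\bar x$, although $x^N$ is infeasible in $NLP$.

Strictly separating $\operatorname{conv}\{v^1,\dots,v^N\}$ from $-\mathbb R^m_+$ now gives a vector $u\ge0$ with $(v^k)^{\mathrm T}u>0$ for all $k$. Lemma 1 applies. □

### 4.2 The lower bound

We steer the columns through all the faces that contain one vertex, while drawing them towards that vertex.

Number the coordinates $0,\dots,m-1$, and put $J=\{1,\dots,m-1\}$ and $N=2^{m-1}$. List the subsets of $J$ as $T_1=J,T_2,\dots,T_N=\emptyset$, in order of non-increasing size. Then $T_j\not\subseteq T_k$ for $j<k$. Given $\varepsilon_1>0$, define

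$$\varepsilon_k=m^{-3(k-1)}\varepsilon_1,\qquad q^k=e_0+\varepsilon_k\sum_{i\in T_k}e_i,\qquad d^k=\frac{q^k}{\|q^k\|_1}.$$

For use in Sect. 6, the next lemma lets the rule depend on $k$ and on the previous column $p$.

**Lemma 2** (steering). *For $k=2,\dots,N$, let $W_k(p,v)\subseteq\Delta$ be defined for $p\in\Delta$ and $v\in V$ with $v^{\mathrm T}p=0$. Suppose that $W_k$ is jointly closed, has non-empty convex values, and gives positive weight only to coordinates with $v_i>0$. For every sufficiently small $\varepsilon_1>0$, there are $v^2,\dots,v^N\in[-1,1]^m$ with $d^k\in W_k(d^{k-1},v^k)$ and*

$$\begin{aligned}-m\varepsilon_j\le(v^k)^{\mathrm T}d^j&\le0, &&j<k-1,\\ (v^k)^{\mathrm T}d^{j}&=0, &&j=k-1,\\ (v^k)^{\mathrm T}d^j&\ge\varepsilon_{k-1}/(4m), &&j\ge k.\end{aligned}\tag{6}$$

*Further, if a fixed rule $W$ satisfies Assumptions 1–3, then for every sufficiently small $\varepsilon_1>0$ there is a $v^1\in(0,1]^m$ with $d^1\in W(v^1)$.*

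*Proof* Consider the compact set

$$E=\Big\{(p,v)\in\Delta\times[-1,1]^m\ \Big|\ v^{\mathrm T}p=0,\ v_0\ge0,\ \max_{i\in J}v_i=1/m\Big\}.$$

At a point of $E$ with $v_0=0$, every $d\in W_k(p,v)$ has $d_0=0$. By closedness and compactness, there is an $\eta\in(0,1]$ such that, for all $k$,

$$(p,v)\in E,\quad v_0\le\eta,\quad d\in W_k(p,v)\quad\Longrightarrow\quad d_0\le1/2.\tag{7}$$

Let $\varepsilon_1\le\eta/m$. Then $1\le\|q^j\|_1<2$ for all $j$.

Fix $k\ge2$. For $\alpha\in[0,1/m]^{T_k}$, define $v=v(\alpha)$ by

$$v_i=\alpha_i\ \ (i\in T_k),\qquad v_i=-1\ \ (i\in J\setminus T_k),\qquad v_0=\varepsilon_{k-1}\sigma_{k-1},$$

where $\sigma_j=-\sum_{i\in T_j}v_i$. We always have $|\sigma_j|\le m$. For $j<k$, the set $T_j$ has an element outside $T_k$, so $\sigma_j\ge1/m$. Consequently $0<v_0\le\eta$, and

$$v^{\mathrm T}q^j=\varepsilon_{k-1}\sigma_{k-1}-\varepsilon_j\sigma_j .$$

This number is zero for $j=k-1$. For $j<k-1$ it lies between $-m\varepsilon_j$ and $\varepsilon_j(m^{-2}-m^{-1})$. For $j\ge k$ it is at least $\varepsilon_{k-1}(m^{-1}-m^{-2})\ge\varepsilon_{k-1}/(2m)$. Dividing by $\|q^j\|_1$ shows that every $v(\alpha)$ satisfies (6).

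To choose $\alpha$, apply Kakutani's theorem on $[0,1/m]^{T_k}\times\Delta$ to the mapping

$$(\alpha,d)\mapsto\Big(\arg\max_{\beta\in[0,1/m]^{T_k}}\sum_{i\in T_k}\beta_i(\varepsilon_kd_0-d_i)\Big)\times W_k\big(d^{k-1},v(\alpha)\big).$$

(If $T_k=\emptyset$, the cube is a single point.) Let $(\alpha,d)$ be a fixed point.

If $d_i>\varepsilon_kd_0$ for some $i\in T_k$, then $\alpha_i=0$, which forces $d_i=0$, a contradiction. Hence $d_i\le\varepsilon_kd_0$ on $T_k$. Also $d_i=0$ on $J\setminus T_k$. Summing the coordinates gives $1\le d_0\|q^k\|_1$, so $d_0>1/2$.

By (7), no $\alpha_i$ equals $1/m$. This rules out $d_i<\varepsilon_kd_0$ for $i\in T_k$. Thus $d=d^k$, and we take $v^k=v(\alpha)$.

For the last assertion, repeat the argument for $W$ with $k=1$ and $v_0=\varepsilon_1$, omitting $p$ and the equation $v^{\mathrm T}p=0$ from the definition of $E$. The resulting $v^1$ is positive because $d^1$ is. □

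The following interpolation argument is standard.

**Lemma 3** (interpolation). *Let finitely many triples $(z^k,s^k,f_k)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$ satisfy*

$$f_l>f_k+(s^k)^{\mathrm T}(z^l-z^k),\qquad l\ne k.\tag{8}$$

*Then there is a strongly convex $C^\infty$ function $f$ on $\mathbb R^m$ with $\nabla f(z^k)=s^k$ for all $k$.*

*Proof* For small $\sigma>0$, the maximum of the quadratics $f_k+(s^k)^{\mathrm T}(z-z^k)+\sigma\|z-z^k\|^2$ is strongly convex and equals the $k$th quadratic near $z^k$. Convolve it with a smooth symmetric probability density of sufficiently small support. This preserves strong convexity, and near each $z^k$ it only adds a constant. □

*Proof of Theorem 2(b)* Apply Lemma 2 with $W_k(p,v)=W(v)$ to obtain $v^1,\dots,v^N$. Put $z^k=v^k$, $s^1=0$, and $s^k=-\mu_kd^{k-1}$ for $k\ge2$, with $\mu_k>0$ to be chosen. By (6), $(s^k)^{\mathrm T}v^k=0$.

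Let $f_1=0$. For $k=2,\dots,N$ in turn, first choose $f_k$ so large that

$$f_k>f_j+(s^j)^{\mathrm T}v^k,\qquad j<k,$$

and then choose $\mu_k$ so large that

$$f_j>f_k-\mu_k(v^j)^{\mathrm T}d^{k-1},\qquad j<k.$$

The second choice is possible because $(v^j)^{\mathrm T}d^{k-1}>0$ for $j<k$. These are all the inequalities (8), so Lemma 3 supplies a function $f$.

By (6), the point $v^k$ is feasible in the $k$th master problem. For $k\ge2$, the latest surrogate is active there, and $\nabla f(v^k)+\mu_kd^{k-1}=0$. For $k=1$ the gradient vanishes. Hence $v^k$ is the unique master solution, and $d^k\in W(v^k)$ can be generated, for $k=1,\dots,N$. □

## 5 Several columns per iteration and fixed accuracy

The violations in Sect. 4.2 become extremely small, and only one surrogate is added at a time. When any master solution may be returned, neither feature is needed for an exponential bound.

An *$r$-column rule* on $\Delta$, where $1\le r\le m$, consists of continuous maps $w^1,\dots,w^r:V\to\mathbb R^m_+$. For every $v\in V$, at least one output must be non-zero, and every non-zero output must satisfy $v^{\mathrm T}w^l(v)>0$. All outputs are stored, so that (2) becomes $(v^k)^{\mathrm T}w^l(v^j)\le0$ for all $l$ and all $j<k$. Assumption 3 is not imposed.

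**Theorem 3** (the trade-off for $r$ columns).

(a) *For every $r$-column rule and every positive integer $N<r^{-1}e^{m/(128r)}$, there is a run of length $N$ with $v^k\in[-3,1]^m$ and $\max_iv_i^k=1$ for all $k$.*

(b) *Some $r$-column rule has no run longer than $r(2^{\lceil m/r\rceil}-1)$.*

*Proof* (a) Put $\tau=16r/m$. Call a coordinate of $d\in\Delta$ *heavy* if $d_i>\tau$, and call $d$ *spread* if its heavy coordinates have total weight at most $1/4$. Write $\hat w^l=w^l/\|w^l\|_1$ where $w^l\ne0$. We construct a run in which all normalized non-zero outputs are spread. Suppose that $k-1<N$ steps have been made.

First we choose a set of coordinates. Let $S$ contain each coordinate independently with probability $1/4$. For independent random variables with values in $[0,a_i]$, the probability that their sum deviates from its mean by at least $t$ in a given direction is at most $\exp(-2t^2/\sum_ia_i^2)$ (Hoeffding 1963). Thus $|S|\le m/8$ has probability at most $e^{-m/32}$.

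For a stored normalized column $d$, the non-heavy coordinates satisfy $\sum d_i^2\le\tau$. Their weight in $S$ has mean at most $1/4$, so it exceeds $1/2$ with probability at most $e^{-1/(8\tau)}=e^{-m/(128r)}$. There are at most $1+(k-1)r\le Nr$ of these bad events in all. Hence some $S$ satisfies

$$|S|>m/8,\qquad \sum_{i\in S}d_i\le3/4\quad\text{for every stored }d.$$

Let $Q=\{v\in[-3,1]^m\mid v_i=-3,\ i\notin S\}$ and $Q_1=\{v\in Q\mid\max_iv_i=1\}$. Every $v\in Q$ satisfies $v^{\mathrm T}d\le3/4-3\cdot(1/4)=0$ for all stored $d$. It remains to find a point of $Q_1$ whose non-zero outputs are all spread.

Suppose that there is none. The sets

$$U_l=\{v\in V\mid w^l(v)\ne0,\ \hat w^l(v)\text{ is not spread}\}$$

then cover the compact set $Q_1$. They are open, because the total heavy weight is lower semicontinuous. Choose continuous functions $\chi_l:\mathbb R^m\to[0,1]$, with compact support in $U_l$, such that $\max_l\chi_l=1$ on $Q_1$. Let $\psi:\mathbb R\to[0,1]$ be continuous, equal to $0$ up to $\tau/2$ and equal to $1$ from $\tau$ onwards. Define a continuous map $\Psi:Q\to Q$ by

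$$\Psi_i(v)=1-4\max_l\chi_l(v)\,\psi\big(\hat w^l_i(v)\big),\qquad i\in S,$$

where the $l$th product is read as zero outside $U_l$.

At most $2r/\tau=m/8<|S|$ coordinates have a positive product. Hence $\Psi(Q)\subseteq Q_1$, and Brouwer's theorem gives a fixed point $v\in Q_1$. Take $l$ with $\chi_l(v)=1$. Every heavy coordinate of $\hat w^l(v)$ then has $v_i=-3$, and these coordinates have total weight $\omega>1/4$. Therefore

$$v^{\mathrm T}\hat w^l(v)\le(1-\omega)-3\omega<0,$$

which contradicts the definition of an $r$-column rule.

(b) Split the coordinates into $r$ blocks of size at most $\lceil m/r\rceil$. Let $w^l(v)$ equal $v_+$ on block $l$ and zero elsewhere. The iterations with $w^l\ne0$ form a run of rule (1) within that block, and Theorem 1(b) bounds their number. □

Thus some $r$-column rule has polynomially bounded runs if and only if $r=\Omega(m/\log m)$. By Remark 1, the run in (a) occurs for the single problem of finding $x\in[-3,1]^m$ with $x\le0$. Its largest violation stays equal to $1$ throughout.

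## 6 Instances of the results

### 6.1 The sequential linear programming method

Let $X$ be a polytope with $M$ vertices, let $f$ and $g$ be differentiable, and put $L(x,u)=f(x)+u^{\mathrm T}g(x)$. In its primal form (Larsson et al. 2015, Eqs. (6)–(7)), the SLP method solves (3) with $X$ replaced by the convex hull $X^k$ of the starting point and the stored vertices. The multipliers $\mu_j\ge0$ of the surrogates define $u^k=\sum_j\mu_jd^j$. The method then stores a vertex that minimizes $\nabla_xL(x^k,u^k)^{\mathrm T}y$ over $X$. If $x^k$ is infeasible, it also stores the surrogate (1).

**Corollary 1** (finite convergence of the SLP method). *Suppose that every master problem is solved to a KKT point and that nothing is dropped. Then one of the first $M+2^m$ iterates is a KKT point of $NLP$. No convexity of $f$ or $g$ is required.*

*Proof* The infeasible iterates form a run of rule (1), so there are at most $2^m-1$ of them. At a feasible iterate, the KKT conditions of the master problem give $u^k\ge0$, $(u^k)^{\mathrm T}g(x^k)=0$, and

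$$\nabla_xL(x^k,u^k)^{\mathrm T}(y-x^k)\ge0,\qquad y\in X^k.$$

If this inequality holds on all of $X$, then $x^k$ is a KKT point of $NLP$. Otherwise the generated vertex lies outside $X^k$, which happens at most $M$ times. □

If all of $X$ is available from the start, the method reduces to Example 1. Its worst cases are then exactly those tabulated in Sect. 1.3.

### 6.2 Nonlinear simplicial decomposition

Consider Example 2, and let $\Gamma(x)=\max_{y\in P}F(x)^{\mathrm T}(x-y)$ be the gap. The method stops when the gap is zero. A column $y$ generated at $x$ may be *prolonged*, that is, replaced by a point $x+t(y-x)\in P$ with $t\ge1$ (Larsson et al. 2015, Sect. 3.2.3). The restricted sets are convex and increasing, so they contain $y$ in either case.

The argument of Theorem 1(b) extends to two familiar kinds of columns.

**Proposition 1** (finite convergence). *Suppose that every restriction (4) is solved exactly, and that one of the following holds throughout for the column $y$ generated at the iterate $x$.*

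(i) *It minimizes $F(x)^{\mathrm T}y$ over $\{y\in P\mid\|y-x\|\le\rho\}$, for a fixed $\rho>0$.*

(ii) *It is the projection of $x-\gamma F(x)$ onto $P$, where $\gamma\ge c/\Gamma(x)$ for a fixed $c>0$.*

*Then the number of columns is bounded by a constant that depends only on $P$ and on $\rho$ or $c$, and not on $F$.*

*Proof* Write $F=F(x)$, $s=y-x$ and $a=-F^{\mathrm T}s$. Since $\Gamma(x)>0$, we have $a>0$. In both cases, $-(F+\lambda s)$ is normal to $P$ at $y$ for some $\lambda\ge0$: in (i), $\lambda$ is the multiplier of the ball constraint, and in (ii), $\lambda=1/\gamma$. Testing this condition at $x$ gives $a\ge\lambda\|s\|^2$.

We claim that $a\ge\delta\lambda\|s\|$ for a constant $\delta>0$. In (i), either $\lambda=0$ or $\|s\|=\rho$, so we may take $\delta=\rho$.

In (ii), $y$ minimizes $F^{\mathrm T}(z-x)+\lambda\|z-x\|^2/2$ over $z\in P$. Compare it with the point a fraction $t=\min\{1,c/D^2\}$ of the way from $x$ to a maximizer in the definition of $\Gamma(x)$. Since $\Gamma(x)\ge c\lambda$,

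$$a\ge t\Gamma(x)-\lambda t^2D^2/2\ge\lambda tc/2.$$

The geometric mean of the two lower bounds on $a$ proves the claim with $\delta=\sqrt{tc/2}$.

Now let $z$ be an earlier column, before prolongation, with the same carrier as $y$. Then $(F+\lambda s)^{\mathrm T}(z-y)=0$, and (4) gives

$$0\le F^{\mathrm T}(z-x)=-a-\lambda s^{\mathrm T}(z-y)\le-a+\lambda\|s\|\,\|z-y\|.$$

Hence $\lambda\|s\|>0$ and $\|z-y\|\ge\delta$. By a volume comparison, each face is the carrier of at most $(1+2D/\delta)^m$ columns. □

A constant step length does not suffice in (ii). For $F(x)=x$ on $[-1,1]$, with $\gamma=1/2$, starting point $1$ and no prolongation, the iterates are $2^{-k}$.

On the simplex, the classical method needs at most $m$ columns. The lower bounds above carry over to its continuous variants as follows.

**Proposition 2** (lower bounds on the simplex). *Let $P=\Delta$, $m\ge3$. Let the columns be chosen from a closed mapping $Y(x,F)$, defined for all pairs of an iterate and an operator value with positive gap, whose values are non-empty convex sets of improving columns. Let each restricted set be the convex hull of the previous one and the new, possibly prolonged, column.*

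(a) *Suppose that $Y$ gives positive weight only to vertices with $F_i<F^{\mathrm T}x$. For a differentiable convex objective and a single starting point, at most $2^{m-1}-1$ columns are generated. This number is attained for some strongly convex $C^\infty$ objective, some starting point, and some selection from $Y$.*

(b) *Without that supposition, there is a continuous, not necessarily monotone, operator $F$ for which the method, started from an edge of $\Delta$, generates at least $2^{m-2}-1$ columns for some choice of master solutions and columns.*

*Proof* (a) The iterate $x$ has a positive coordinate with $F_i\ge F^{\mathrm T}x$. The column vanishes in that coordinate, so it cannot be prolonged.

For the upper bound, let $d^1$ be the starting point and $v^1$ the vector of ones, and let $u$ minimize $f$ over $\Delta$. At a non-optimal iterate $x$, the prices satisfy $v^{\mathrm T}u\ge f(x)-f(u)>0$. Lemma 1 now bounds the number of columns, including $d^1$, by $2^{m-1}$.

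For the lower bound, put $\mu_k=(4m)^{-2k}$ and apply Lemma 2 with $W_{k+1}(p,v)=Y(p,-\mu_kv)$. For $1\le k<2^{m-1}$, set

$$z^k=d^k,\qquad s^k=-\mu_kv^{k+1},\qquad f_k=\mu_k\varepsilon_k/(8m).$$

We check (8) by means of (6). For $l>k$, its right-hand side is at most $f_k-\mu_k\varepsilon_k/(4m)<0<f_l$. For $l<k$, it is at most

$$f_k+m\mu_k\varepsilon_l<2m\mu_k\varepsilon_l\le f_l.$$

Let $f$ be the function from Lemma 3. By (6), $d^k$ is the unique minimizer of $f$ over $\operatorname{conv}\{d^1,\dots,d^k\}$, and $d^{k+1}\in Y(d^k,\nabla f(d^k))$. Starting from $d^1$, the method thus generates $2^{m-1}-1$ columns.

(b) Start from the edge spanned by the first two unit vectors, and fix distinct points $x^1,x^2,\dots$ on it. For $v\in\mathbb R^{m-2}$ with a positive coordinate, let $W_k(v)$ consist of the last $m-2$ coordinates of the points of $Y(x^k,-(0,0,v))$, normalized to have sum one. These coordinates are not all zero, because the points are improving. Normalization is continuous and preserves convexity, so each $W_k$ satisfies Assumptions 1 and 2.

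Theorem 1(a) gives a run of length $2^{m-2}-1$. Choose a continuous $F$ with $F(x^k)=-(0,0,v^k)$ along this run. Prolongation from a point of the edge only rescales the last $m-2$ coordinates of a column. Hence (2) shows that $x^k$ solves the $k$th restriction. □

Part (a) covers gradient projection columns with $\gamma=2D^2/\Gamma(x)$, since these are given by (5) with $\bar y=x$.

## 7 Concluding remarks

Finite convergence does not require a finite supply of columns. It suffices that each face be used a bounded number of times, and this holds for the SLP method and for trust-region columns without any non-degeneracy assumption. On the other hand, no adjustment of the weights in (1) improves the worst case as long as the rule stays fixed, continuous and supported on the violated constraints. Adding one violated constraint alongside each surrogate restores the bound of $m$ infeasible iterates.

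Two questions remain open. First, the lower bound of Theorem 2 uses Assumption 3. We do not know whether a continuous rule that also weights satisfied constraints can be polynomial on all convex programs with unique master solutions. Second, the objective constructed in Sect. 4.2 has an exponentially long description. We do not know whether rule (1) is exponential on linear or quadratic programs of size polynomial in $m$.
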